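# CONFLICTING INTERESTS, HIERARCHIES, AND DETERMINATE COMPARATIVE STATICS

Claude

*Autonomous unpublished manuscript*

A sum of quadratic objectives is minimized. Each objective depends only on a prescribed subspace of the choice variables, is strictly convex there, and is otherwise arbitrary. We ask when the subspaces alone determine the sets of individuals that a change in one objective can affect, and when they determine the number of independent ways in which each individual can affect each other. The two questions have the same answer. The individuals must form a binary hierarchy in which the two halves of every group have the same interests in common with outsiders. Such problems are built from nested public and private goods. The subspaces may have any dimensions; the case of lines contains Duffin's theorem on series-parallel networks.

*Key words:* Comparative statics; affective spaces; hierarchies; series-parallel networks.

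## 0. Introduction

Suppose that a program is chosen to optimize the sum of several agents' objectives, and that an observer knows which aspects of the program each agent cares about, but nothing more. One agent's objective now changes. Can the observer list the sets of agents that might be affected, or does the list depend on the objectives he does not know?

In the model of Walker (1989), programs are vectors in $\mathbb R^m$, and what agent $i$ cares about is a subspace $A_i$, his affective space. Walker proved that one agent can affect another at *some* profile of objectives if and only if no decomposition of the problem separates them. Our question concerns *every* profile.

As a first example, take an exchange economy with fixed totals of several goods. Here a change in one agent's marginal utilities always reaches everybody else. The same is true if public goods are added.

As a second example, take two public goods and three agents. Agent 1 cares about the first good, agent 2 about the second, and agent 3 about both. This problem is indecomposable. Nevertheless agent 1 affects agent 2 only if the cross derivative of agent 3's objective is non-zero, which our observer cannot know.

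The examples differ in a way that can be read from the affective spaces. Call two agents *twins* if they have the same interests in common with the set of all remaining agents. In the first example any two agents are twins, and in the second no two are. Call a structure *hierarchical* if it can be reduced to a single agent by repeatedly merging twins. Our main result, Theorem 4.1, is that in Walker's quadratic model the following are equivalent:

- The number of independent ways in which each agent affects each other is the same at all profiles.
- The sets of agents that each agent can affect are the same at all profiles.
- Any two such sets, for any agents and profiles, are nested or disjoint.
- The structure is hierarchical.

The closest earlier result is due to Duffin (1965): the directions of the currents in a resistor network are independent of the resistances, wherever the battery is placed, exactly when the network is series-parallel. This is the case in which the $A_i$ are lines spanned by the incidence vectors of a graph. Granot and Veinott (1985) and Gautier, Granot and Zheng (1998) develop the corresponding qualitative analysis for costs that are sums of functions of single variables. Ciurria-Infosino et al. (2015) treat a multicommodity problem by reducing it to that case. We know of no earlier classification for agents with multidimensional interests. Two new features arise there: public and private goods can be mixed in different coordinates at different levels, and a loss of influence need not be signalled by a change of sign.

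Several tools are borrowed. Lemma 2.2 and its corollary are forms of Tutte's (1965) linking theorem, and (2.2) is the Bixby–Coullard inequality (see Oxley, 2011, Chapter 8); we do not claim them as new. The uncrossing in Lemma 4.1 follows Gomory and Hu (1961). Step 2 of Lemma 4.3 was suggested by Brylawski's (1971) characterization of series-parallel matroids by the beta invariant. The elimination of twin rows in Appendix A is familiar from the spectral theory of cographs (Mohammadian and Trevisan, 2016).

Section 1 defines the measures of influence, Section 2 describes how agents are removed, and Section 3 introduces hierarchies. The main result is proved in Section 4, with one computation left to Appendix A. Section 5 gives applications.

## 1. Affected sets and degrees of influence

A *structure* is a family $(A_i)_{i\in N}$ of $n$ subspaces that together span $\mathbb R^m$. A matrix $Q^i$ is *admissible* if it is symmetric and positive semidefinite with column space $A_i$. A *profile* consists of one admissible matrix for each agent. Agent $i$'s objective is $\frac12x^tQ^ix+x^tb^i$, with $b^i\in A_i$, and the sum of the objectives is minimized.

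For $X\subseteq N$ write
$$A_X=\sum_{i\in X}A_i,\qquad Q^X=\sum_{i\in X}Q^i,\qquad Q=Q^N,\qquad g(a,b)=a^tQ^{-1}b .$$
Note that $x^tQ^Xx=0$ if and only if $x\perp A_X$. Subtracting $a\in A_j$ from $b^j$ moves the optimum by $Q^{-1}a$. As in Walker's paper, agent $h$ is *affected* if this displacement is not orthogonal to $A_h$.

**Definition 1.1.** For $a\in A_j\setminus\{0\}$, the set $\{h: g(a,A_h)\ne0\}$ is a *$j$-affected set* at the given profile; it contains $j$. For $j\neq k$, the *degree of influence* $\rho_Q(j,k)$ is the rank of $g$ on $A_j\times A_k$. The structure is *determinate* if all these degrees are independent of the profile.

If $K_Q(j,k)=\{a\in A_j:g(a,A_k)=0\}$, then
$$\rho_Q(j,k)=\dim A_j-\dim K_Q(j,k)=\dim A_k-\dim K_Q(k,j).$$

The conflict between a set of agents and its complement is measured as follows. Put $r(X)=\dim A_X$ and
$$B_X=A_X\cap A_{N\setminus X},\qquad \lambda(X)=\dim B_X=r(X)+r(N\setminus X)-m .$$
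For disjoint $S,T$ put $\kappa(S,T)=\min\{\lambda(X):S\subseteq X\subseteq N\setminus T\}$. We omit braces and commas when convenient, as in $r(013)$. Since $r$ is submodular and $\lambda(X)=\lambda(N\setminus X)$,
$$\lambda(X)+\lambda(Y)\ge\lambda(X\cap Y)+\lambda(X\cup Y),\qquad \lambda(X)+\lambda(Y)\ge\lambda(X\setminus Y)+\lambda(Y\setminus X).\tag{1.1}$$
A set that separates $j$ from $k$ separates one of them from any third agent $i$, so
$$\kappa(j,k)\ge\min\{\kappa(i,j),\kappa(i,k)\}.\tag{1.2}$$

**Remark 1.1.** If $a\in A_{N\setminus X}$ and $g(a,B_X)=0$, then $g(a,A_X)=0$. Indeed, for $x=Q^{-1}a$ we have $Q^Xx=a-Q^{N\setminus X}x\in B_X$, so $x^tQ^Xx=0$. Hence, for disjoint $X,Y$, the rank of $g$ on $A_X\times A_Y$ equals its rank on $B_X\times B_Y$. In particular $\rho_Q(j,k)\le\kappa(j,k)$.

**Remark 1.2.** If $a\in A_h$ and $x^ta>0$, some admissible $Q^h$ has $Q^hx=a$. Take $aa^t/(x^ta)$ plus the orthogonal projection on $A_h\cap x^\perp$.

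**Remark 1.3.** Adding $\tau yy^t$ to $Q^h$, where $y\in A_h$, replaces $g$ by $g-\theta\, g(\cdot,y)g(y,\cdot)$, where $\theta=\tau/(1+\tau g(y,y))$.

**Remark 1.4.** Choosing $Q^i$ is the same as choosing a positive definite quadratic form $q_i$ on $A_i$, by $q_i(Q^ix)=x^tQ^ix$. Then
$$g(a,a)=\min\Big\{\sum_i q_i(a_i): a_i\in A_i,\ \sum_i a_i=a\Big\},\tag{1.3}$$
the minimum being attained at $a_i=Q^iQ^{-1}a$. Thus structures may be placed in any finite-dimensional space. The ambient space is always the span of the agents' spaces.

**Remark 1.5.** To *trim* agent $i$ is to replace $A_i$ by $B_i$ and restrict $q_i$. In every relation $\sum a_h=0$ with $a_h\in A_h$, we have $a_i\in B_i$. So trimming changes no intersection $A_X\cap A_Y$ with $X,Y$ disjoint and, by (1.3), does not change $g$ on the new ambient space. It therefore preserves $\lambda$ and $\kappa$, and by Remark 1.1 it preserves $\rho$. Trimming all agents gives a *trim* structure, one in which $r(N\setminus i)=m$ for every $i$.

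To *merge* a set $S$ is to replace its members by a single agent with space $B_S$. This preserves $A_X\cap A_Y$ whenever $X,Y$ are disjoint and neither splits $S$. It takes trim structures to trim structures.

## 2. Removing agents

**Definition 2.1.** Choose a set $H$ of agents to retain and a subspace $F_i\subseteq A_i$ for each $i\notin H$. Put $F=\sum F_i$, and let bars denote images modulo $F$. The structure $(\bar A_i)_{i\in H}$ is a *minor*.

A removed agent can be thought of as vetoing any change not orthogonal to $F_i$, and being otherwise indifferent. A minor of a minor is a minor.

**Lemma 2.1.** *If $\bar g$ comes from a profile of a minor, there are profiles of the original structure along which $g(a,b)\to\bar g(\bar a,\bar b)$ for all $a,b\in A_H$.*

**Proof.** For $i\in H$, choose $q_i$ so that its minimum on each fibre of $A_i\to\bar A_i$ is the given value of $\bar q_i$. Then $\bar g(\bar a,\bar a)$ is the minimum of $\sum_Hq_i(a_i)$ subject to $a-\sum_Ha_i\in F$. For $i\notin H$, put $q_i(f+e)=\varepsilon|f|^2+\varepsilon^{-1}|e|^2$, where $f\in F_i$ and $e\in A_i\cap F_i^\perp$.

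By (1.3), $g(a,a)\le\bar g(\bar a,\bar a)+O(\varepsilon)$. In the minimizing decompositions, therefore, the $a_i$ with $i\in H$ stay bounded and the components $e$ tend to zero. Every limit point satisfies $a-\sum_Ha_i\in F$, which gives the reverse inequality in the limit. Polarization completes the proof. □

Now remove a single agent $z$ with $A_z=B_z$. For $X\subseteq N\setminus z$ write $X'=N\setminus(X\cup z)$ and
$$\alpha(X)=r(X)+r(X')-m,\qquad \beta(X)=r(X\cup z)+r(X'\cup z)-m .$$
Both are unchanged when $X$ is replaced by $X'$. For $0\le l\le r(z)$, an $l$-dimensional $F\subseteq A_z$ in general position satisfies $\dim(A_X+F)=\min\{r(X)+l,\ r(X\cup z)\}$ for all $X$. Call the resulting minor $M_{z,l}$. Its ambient dimension is $m-l$, and its conflict function is
$$\lambda_l(X)=\min\{\lambda(X),\ \lambda(X'),\ \alpha(X)+l,\ \beta(X)-l\}.\tag{2.1}$$
Moreover,
$$\alpha(X)+\beta(Y)\ge\lambda(X\cap Y)+\lambda(X'\cap Y'),\tag{2.2}$$
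as we see by adding the inequalities
$$\begin{aligned} r(X)+r(Y\cup z)&\ge r(X\cap Y)+r(X\cup Y\cup z),\\ r(X')+r(Y'\cup z)&\ge r(X'\cap Y')+r(X'\cup Y'\cup z).\end{aligned}\tag{2.3}$$

**Lemma 2.2.** *For disjoint non-empty $S,T$, some minor retaining just $S\cup T$ has $\dim(\bar A_S\cap\bar A_T)=\kappa(S,T)$.*

**Proof.** It suffices to remove one agent $z\notin S\cup T$ without changing $\kappa=\kappa(S,T)$. Trim $z$, and let $\alpha,\beta$ be the minima of $\alpha(X),\beta(X)$ over $S\subseteq X\subseteq N\setminus(T\cup z)$. We have $\alpha+r(z)\ge\kappa$ and $\beta\ge\kappa$, and (2.2) gives $\alpha+\beta\ge2\kappa$. By (2.1), $l=\max\{0,\kappa-\alpha\}$ will do. □

**Corollary 2.1.** $\max_Q\rho_Q(j,k)=\kappa(j,k)$.

**Proof.** In the minor given by Lemma 2.2, $\bar g$ is positive definite on $\bar A_j\cap\bar A_k$. Apply Lemma 2.1, the lower semicontinuity of rank, and Remark 1.1. □

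Call $j$ and $k$ *fully linked* if $\rho_Q(j,k)=\dim A_j=\dim A_k>0$ at every profile. Once bases of $A_j$ and $A_k$ are fixed, the determinant of $g$ on $A_j\times A_k$ has a sign $\sigma_{jk}$. This sign is constant, since the profiles form a convex set.

**Lemma 2.3.** *Let $j,k$ be fully linked, with spaces of dimension $d$.*

*(a) In any minor that retains them and has $\kappa(j,k)=d$, they are fully linked, with the same sign in the image bases.*

*(b) Let $j,k\notin S$, and suppose that $\kappa(h,N\setminus S)=\lambda(S)$ for some $h\in S$. Then $j,k$ remain fully linked when $S$ is merged.*

**Proof.** (a) Since $\kappa(j,k)=d$ in the minor, the images of the bases are bases. Let $\Delta$ be $\sigma_{jk}$ times the determinant in the minor. By Lemma 2.1, $\Delta\ge0$ at every profile, and by Corollary 2.1, $\Delta$ is not identically zero.

Suppose that $\Delta=0$ at some profile. Under the change in Remark 1.3, $\Delta$ is an affine function of $\theta$, non-negative on both sides of $\theta=0$. It therefore stays zero. Any two profiles are joined by finitely many such changes through admissible profiles: first add the second profile, then subtract the first. So $\Delta\equiv0$, a contradiction.

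(b) Apply Lemma 2.2 to $h$ and $N\setminus S$. Since $F\subseteq A_S$, we have $\bar A_h\cap\bar A_{N\setminus S}\subseteq\bar B_S$. The left side has dimension $\lambda(S)$, so equality holds and $F\cap A_{N\setminus S}=F\cap B_S=0$. The merged structure is thus isomorphic to this minor with $h$ trimmed. Merging only reduces the family of sets over which $\kappa(j,k)$ is minimized, so $\kappa(j,k)$ is still $d$, and (a) applies. □

## 3. Twins and hierarchies

**Definition 3.1.** Disjoint non-empty sets $S,T$ are *twins* if
$$A_S\cap A_R=A_T\cap A_R,\qquad\text{where } R=N\setminus(S\cup T).$$
A *hierarchy* is a family of sets, called *groups*, obtained by splitting $N$ into two non-empty halves, splitting the halves in turn, and continuing down to singletons, in such a way that the two halves of each group are twins. A structure with a hierarchy is *hierarchical*.

Being twins is unaffected by trimming, or by merging a set that lies within $S$, $T$ or $R$. So a structure is hierarchical exactly when successive mergers of twin agents can reduce it to one agent.

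**Theorem 3.1.** *If a structure has a hierarchy, then every affected set, at every profile, is a group.*

**Proof.** Let $a\in A_j\setminus\{0\}$ and $x=Q^{-1}a$. For twins $S,T$ we have:

(1) If $j\in R$ and $x\perp A_S$, then $x\perp A_T$. For $Q^Tx=a-Q^Rx\in A_T\cap A_R\subseteq A_S$, so $x^tQ^Tx=0$.

(2) If $j\in S$ and $x\perp A_T$, then $x\perp A_R$. For $Q^Rx=a-Q^Sx\in A_R\cap A_S\subseteq A_T$, so $x^tQ^Rx=0$.

Let $G$ be the smallest group containing the affected set, and suppose that some $k\in G$ is unaffected. Let $S\ni j$ and $T\ni k$ be the halves of the smallest group containing $j$ and $k$. Applying (1) along the chain of groups from $\{k\}$ up to $T$ gives $x\perp A_T$. By (2), the affected set lies in $S$, which is a smaller group than $G$. This is a contradiction. □

The next lemma describes what twins look like.

**Lemma 3.1.** *Let $j,k$ be twins in a trim structure. Put $R=N\setminus\{j,k\}$, $B=B_{\{j,k\}}$ and $P=A_j\cap A_R$. Choose complements*
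$$B=P\oplus D,\qquad A_j\cap A_k=P\oplus L .$$
*Write each $s\in D$ as $s_j+s_k$, with $s_j\in A_j$ and $s_k\in A_k$ depending linearly on $s$. Then $s\mapsto s_j$ and $s\mapsto s_k$ are injective, and their images $D_j,D_k$ satisfy*
$$A_j=P\oplus L\oplus D_j,\qquad A_j+A_k=P\oplus L\oplus D_j\oplus D_k,\qquad \mathbb R^m=A_R\oplus L\oplus D_j ,$$
*and likewise with $j$ and $k$ exchanged. In particular $\lambda(jk)=\dim A_j-\dim L$.*

**Proof.** If $s_j\in A_k$, then $s\in A_k\cap A_R=P$, so $s=0$. This gives injectivity and $D_j\cap A_k=0$. Since the structure is trim, any $a\in A_j$ can be written $a_k+p+s$, with $a_k\in A_k$, $p\in P$ and $s\in D$. Then $a-s_j\in A_j\cap A_k$. The first two decompositions follow. Finally, $L\oplus D_j$ meets $A_R$ trivially, because $A_j\cap A_R=P$, and $A_R+L+D_j$ contains $D_k$. □

The lemma has a direct economic reading. For $p\in P$, the quantity $x^tp$ is a public good that the twins share with outsiders. The space $L$ describes public goods that concern the twins alone. For $s\in D$, the quantity $x^ts=x^ts_j+x^ts_k$ is a private good that they divide between them. Conversely, splitting an agent in this way always produces twins. Thus the trim hierarchical structures are exactly those generated from one agent with the zero space by repeated splitting, with an arbitrary choice of coordinates at each step.

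**Lemma 3.2.** *Merging twin agents in a trim determinate structure gives a determinate structure.*

**Proof.** Take any profile of the merged structure, and let $q_*$ be the form of the merged agent on $B$. In Lemma 3.1 choose $D$ to be $q_*$-orthogonal to $P$, and set
$$q_j(p+w+s_j)=q_k(p+w+s_k)=2q_*(p)+|w|^2+\tfrac12q_*(s)\qquad(w\in L).$$
The minimum of $q_j(a_j)+q_k(a_k)$ subject to $a_j+a_k=p+s$ is $q_*(p+s)$. By (1.3), the form $g$ of the merged structure is therefore the restriction to $A_R$ of the form $g$ of an original profile. So the degrees between members of $R$ agree.

For $h\in R$ and $a\in A_h$, the conditions $g(a,A_j)=0$, $g(a,A_j+A_k)=0$ and $g(a,B)=0$ are equivalent, by (1) above and Remark 1.1. Hence the degree between $h$ and the merged agent is $\rho_Q(h,j)$. □

## 4. Hierarchies and determinacy

**Theorem 4.1.** *For any structure, the following are equivalent.*

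*(i) The structure is determinate.*

*(ii) For each $j$, the family of $j$-affected sets is the same at every profile.*

*(iii) Any two affected sets, for any agents and any profiles, are nested or disjoint.*

*(iv) The structure is hierarchical.*

The substance of the theorem lies in the following lemma, whose proof we postpone.

**Lemma 4.1.** *A determinate structure with at least two agents has a pair of twin agents.*

**Proof of Theorem 4.1.** After trimming, Lemmas 4.1 and 3.2 show by induction that (i) implies (iv). Theorem 3.1 shows that (iv) implies (iii).

Next we show that each of (ii) and (iii) implies (i). Fix $j\ne k$. Let $W_j$ be the union of all $j$-affected sets, at all profiles, that omit $k$, and define $W_k$ symmetrically. Under (iii), $W_j$ and $W_k$ are disjoint, since a set containing $j$ but not $k$ cannot be nested with one containing $k$ but not $j$.

They are also disjoint under (ii). Otherwise let $h$ belong to both, and take a profile maximizing $\rho_Q(j,k)$. By (ii), there are $a\in K_Q(j,k)$, $b\in K_Q(k,j)$ and $y\in A_h$ with $g(a,y)g(b,y)\neq0$. Add $yy^t$ to $Q^h$. By Remark 1.3, the matrix of $g$ on $A_j\times A_k$ changes by a rank-one matrix whose column is outside its column space and whose row is outside its row space. The rank increases, a contradiction.

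If $h\notin W_j$, changing $Q^h$ does not change $K_Q(j,k)$. This is because, before and after the change, $Q^{-1}a\perp A_h$ for every $a$ in that space. Similarly, if $h\notin W_k$, changing $Q^h$ does not change $K_Q(k,j)$. Hence no change in a single matrix alters $\rho_Q(j,k)$, and (i) follows.

Finally assume (iv), and therefore (i). Let $\{j\}=G_0\subset\dots\subset G_c=N$ be the groups containing $j$. The vectors in $A_j$ that affect nobody outside $G_e$ form a subspace. By Theorem 3.1 it is $K_Q(j,k)$ for any $k\in G_{e+1}\setminus G_e$, or $A_j$ if $e=c$. Its dimension $n_e$ is independent of the profile. The group $G_e$ is a $j$-affected set exactly when $n_e>n_{e-1}$, where $n_{-1}=0$. This proves (ii). □

Lemma 4.1 rests on two further lemmas. The first says that an agent who is too strongly connected to two sets can block some of the influence between them.

**Lemma 4.2.** *Let $X,Y$ and $\{i\}$ be disjoint and non-empty, with $\kappa(i,X\cup Y)>\lambda(Y)$. Then at some profile $g$ has rank less than $\lambda(X)$ on $A_X\times A_Y$.*

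The second deals with agents of equal dimension, allowing one exception.

**Lemma 4.3.** *Let $n\ge3$ and $N=C\cup\{0\}$, where $0\notin C$. If every two members of $C$ are fully linked, then some two members of $C$ are twins.*

**Proof of Lemma 4.1.** The case $n=2$ is trivial. Let $n\ge3$, and assume that the structure is trim. By Corollary 2.1, $\rho_Q=\kappa$ at every profile. Choose an agent $i$ whose space has the largest dimension $d$; we may assume $d>0$. Put
$$C=\{i\}\cup\{j:\kappa(i,j)=d\}.$$
By (1.2), every two members of $C$ are fully linked. If $C=N$, apply Lemma 4.3 with any agent as $0$.

Otherwise choose $k\notin C$ to maximize $\nu=\kappa(i,k)$, so that $\nu<d$. Let $Y$ be maximal among the sets that contain $k$, omit $i$, and have $\lambda(Y)=\nu$. Then $Y\cap C=\emptyset$. We claim that $Y=N\setminus C$.

Suppose that $j\notin C\cup Y$. Put $\mu=\kappa(i,j)\le\nu$, and take $X$ containing $j$ and omitting $i$, with $\lambda(X)=\mu$. If $k\in X$, then $\lambda(X\cap Y)\ge\nu$, and (1.1) gives $\lambda(X\cup Y)\le\nu$, contrary to the maximality of $Y$. So $k\notin X$. Then $\lambda(Y\setminus X)\ge\nu$, and (1.1) gives $\lambda(X\setminus Y)=\mu$. We may therefore assume that $X$ and $Y$ are disjoint.

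By the maximality of $Y$, we have $\kappa(i,X\cup Y)>\nu$. Lemma 4.2 now gives a profile with $\rho_Q(j,k)<\mu$. But $\kappa(j,k)\ge\mu$ by (1.2). This contradiction proves the claim.

Since $\lambda(C)=\nu<d=\lambda(i)$, the set $C$ has at least two members. Also $\kappa(k,C)=\nu=\lambda(Y)$. Merge $Y$ into an agent $0$. By Lemma 2.3(b), Lemma 4.3 applies, and the twins it provides are twins in the original structure. □

**Proof of Lemma 4.2.** By Lemma 2.2, there is a minor retaining $X\cup Y\cup i$ in which $\bar A_i\cap\bar A_{X\cup Y}$ contains a subspace $U$ of dimension $\lambda(Y)+1$. We have $U\subseteq\bar B_X+\bar B_Y$. Indeed, if $\bar y=\bar a_X+\bar a_Y$ with $y\in A_i$, $a_X\in A_X$ and $a_Y\in A_Y$, then $a_X\in y-a_Y+F\subseteq A_{N\setminus X}$, and similarly for $a_Y$.

We can therefore choose $y\in A_i$, $u\in B_X$ and $v\in B_Y$, depending linearly on $w\in U$, such that
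$$\bar y=w,\qquad \bar u+\bar v=2w,$$
and such that $\bar v$ lies in a fixed complement of $\bar B_X\cap\bar B_Y$ in $\bar B_Y$. Then
$$\bar u-\bar y=\bar y-\bar v=\tfrac12(\bar u-\bar v),$$
and this vector is non-zero for $w\ne0$. So $\bar g(\bar u-\bar y,\bar y-\bar v)$ is a positive definite quadratic form in $w$. By Lemma 2.1, so is $g(u-y,y-v)$ at some profile of the original structure.

Since $\dim U>\dim B_Y$, some $w\neq0$ has $g(u-y,B_Y)=0$. For this $w$, the vector $x=Q^{-1}(u-y)$ satisfies $x\perp B_Y$ and $x^ty>0$. Add $yy^t/(x^ty)$ to $Q^i$. At the new profile $Qx=u$, so $u$ is a non-zero member of $B_X$ with $g(u,B_Y)=0$. Remark 1.1 completes the proof. □

**Proof of Lemma 4.3.** We use induction on $n$, and assume that the structure is trim. Let $d$ be the common dimension of the spaces in $C$. Every set that splits $C$ has $\lambda\ge d$.

Let $n=3$ and $C=\{1,2\}$. If some $a\in A_0\cap A_1$ is not in $A_2$, choose $x\perp A_2$ with $x^ta>0$, and use Remark 1.2 to arrange $Q^0x=a$. Then $Qx$ is a non-zero member of $K_Q(1,2)$, which is impossible. So $A_0\cap A_1\subseteq A_2$. By symmetry, 1 and 2 are twins.

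Let $n\ge4$. Call $X$ *tight* if $2\le|X|\le n-2$ and $\lambda(X)=d$. If a tight set exists, we may take it to omit $0$. Its complement contains some $h\in C$, and $\kappa(h,X)=d$. Merging the complement, and applying Lemma 2.3(b) and induction, gives twins in $X$. We therefore assume that *no set is tight*, and derive a contradiction.

*Step 1: an agent can be removed without destroying full linkage.* Fix $z\in N$, and use the notation of Section 2. Call $X\subseteq N\setminus z$ *proper* if both $X$ and $X'$ meet $C$. Let $\alpha_z,\beta_z$ be the minima of $\alpha,\beta$ over proper sets.

If $X,Y$ are proper then, after replacing $Y$ by $Y'$ if necessary, both $X\cap Y$ and $X'\cap Y'$ meet $C$. So (2.2) gives $\alpha_z+\beta_z\ge2d$. Taking $X$ to be a singleton in $C$ gives $\alpha_z\le d$ and $\beta_z\le d+r(z)$. Hence the interval
$$d-\alpha_z\le l\le\beta_z-d\tag{4.1}$$
is non-empty and lies in $[0,r(z)]$. For each integer $l$ in it, (2.1) gives $\lambda_l\ge d$ on proper sets. By Lemma 2.3(a), the members of $C\setminus z$ are fully linked in $M_{z,l}$, with their original signs.

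*Step 2: $\alpha_0+\beta_0=2d$.* Otherwise (4.1), with $z=0$, contains two consecutive integers. The two corresponding minors each consist of $n-1$ pairwise fully linked agents. They have the same signs $\sigma_{jk}$, but their ambient dimensions differ by one. By the induction hypothesis, Lemma A.1 of Appendix A applies to both. It says that the signs determine the parity of the ambient dimension, a contradiction.

*Step 3: the case $n=4$.* Let $C=\{1,2,3\}$ and $z=0$. By Step 2, $\alpha(j)+\beta(k)=2d$ for some $j,k\in C$. If $j=k$, then (2.2) makes $C\setminus j$ tight. So we may take $j=1$ and $k=2$, and the equation reads
$$r(23)+r(02)=d+m .$$
Since $r(023)=m$, this says that $\mathbb R^m/A_2$ is the direct sum of the images of $A_3$ and $A_0$.

Consider the vector space of pairs $(a_3,a_0)\in A_3\times A_0$ with $a_3+a_0\in A_1$. If some pair has neither component in $A_2$, there is an $x\perp A_2$ with $x^ta_3=x^ta_0=1$. Remark 1.2 then gives a profile at which $Qx$ is a non-zero member of $K_Q(1,2)$, which is impossible. A vector space is not the union of two proper subspaces, so
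$$A_3\cap A_{01}\subseteq A_2\quad\text{or}\quad A_0\cap A_{13}\subseteq A_2 .$$
In the first case $d+r(01)-m\le 2d-r(23)$, that is, $\lambda(23)\le d$. In the second, $r(0)+r(13)-m\le r(0)+d-r(02)$, that is, $\lambda(13)\le d$. Either way there is a tight set.

*Step 4: the case $n\ge5$.* We first prove the following statement.

(∗) *If $\alpha_z+\beta_z=2d$, then one of the two minima is attained by a proper set $T$ such that, for every proper $Y$ attaining the other, all four of $T\cap Y$, $T\cap Y'$, $T'\cap Y$, $T'\cap Y'$ are non-empty.*

Put $l=d-\alpha_z$. By Step 1 and induction, $M_{z,l}$ has a pair of twins $T\subseteq C\setminus z$. (If $z=0$, any agent may serve as the exception.) The set $T$ is proper, and $\lambda_l(T)\le d$ by Lemma 3.1. Since neither $T$ nor $T'$ is tight, $\lambda(T)>d$ and $\lambda(T')>d$. By (2.1), $T$ attains $\alpha_z$ or $\beta_z$.

Let $Y$ attain the other minimum, and suppose that one of the four intersections is empty. After replacing $Y$ by $Y'$ if necessary, $T\subseteq Y$ or $Y\subseteq T$. Then (2.2) gives $2d\ge\lambda(T)+\lambda(Y')$ or $2d\ge\lambda(Y)+\lambda(T')$. Both are false, so (∗) holds.

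Apply (∗) with $z=0$, as Step 2 permits. We obtain $X,Y$ with $\alpha(X)+\beta(Y)=2d$ and with four non-empty intersections. By (2.2), applied to $(X,Y)$ and to $(X,Y')$, each intersection has $\lambda=d$. None is tight, so each is a singleton. Thus we may write
$$C=\{1,2,3,4\},\qquad X=\{1,2\},\qquad Y=\{1,3\}.$$
Equality holds in (2.2) for $(X,Y')$, and hence in both lines of (2.3). The second line gives
$$r(34)+r(013)=r(3)+r(0134)=d+m .$$
Now take $z=4$. For this choice,
$$\alpha(2)+\beta(3)=\big(d+r(013)-m\big)+r(34)=2d .$$
So $\alpha_4+\beta_4=2d$, and both minima are attained by singletons. A singleton cannot meet both $T$ and $T'$, so this contradicts (∗). □

## 5. Applications to finite changes and to clubs

The conclusion of Theorem 3.1 is not confined to quadratic objectives or to small changes.

**Corollary 5.1.** *Let the structure have a hierarchy. Suppose that each objective $u_h$ is differentiable, constant along $A_h^\perp$, and strictly convex on $A_h$. Replace $u_j$ by another such function, and suppose that the old and new sums have distinct minimizers $x^0$ and $x^1$. Then $\{h:x^1-x^0\not\perp A_h\}$ is a group containing $j$.*

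**Proof.** Put $x=x^1-x^0$ and, for $h\ne j$, put $a_h=\nabla u_h(x^1)-\nabla u_h(x^0)\in A_h$. Either $x\perp A_h$ and $a_h=0$, or $x^ta_h>0$. By Remark 1.2, $a_h=Q^hx$ for some admissible $Q^h$. The first-order conditions give $\sum_{h\neq j}a_h\in A_j$. So $Qx\in A_j$ for any admissible $Q^j$, and Theorem 3.1 applies. □

Determinacy is also easy to test. Trim the structure and merge twin agents, in any order, for as long as possible. By Lemmas 3.2 and 4.1 and Theorem 4.1, the structure is determinate if and only if one agent remains. This takes $O(n^3)$ comparisons of subspaces.

In one familiar class of economies the test can be done by inspection. Suppose that each good $\gamma$ concerns a *club* $N_\gamma$ of at least two agents. Either the good is public within the club, or a fixed total of it is divided among the members. Each agent's objective may involve arbitrary interactions among the goods that concern him.

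**Corollary 5.2.** *Such an economy is determinate if and only if every two clubs are nested or disjoint.*

**Proof.** If the objectives are separable across goods, a change in one member's marginal utility for $\gamma$ affects exactly $N_\gamma$. So the condition is necessary, by Theorem 4.1(iii).

Conversely, extend the clubs to a family obtained by repeated splitting of $N$ into two parts. For halves $S,T$, the space $A_S\cap A_R$ can be computed one good at a time. Good $\gamma$ contributes its line if it is public and $N_\gamma$ strictly contains $S\cup T$, and contributes nothing otherwise. The same holds for $A_T\cap A_R$, so the family is a hierarchy. □

Finally, in an indecomposable hierarchical structure $\rho_Q(j,k)=\kappa(j,k)\ge1$, so every agent can affect every other at every profile. That weaker property does not characterize hierarchies. Take four complex lines in $\mathbb C^2=\mathbb R^4$ with non-real cross ratio. No two are twins. In any order they can be brought to the form $\{(a,0)\}$, $\{(0,a)\}$, $\{(a,a)\}$, $\{(a,\omega a)\}$, with $\omega$ non-real. Then $\rho_Q(1,2)=0$ would require $H_3+\omega H_4=0$ for positive definite $2\times2$ matrices $H_3,H_4$, where $\omega$ is regarded as a real matrix. This is impossible, because $H_3H_4^{-1}$ has real eigenvalues. We leave open the classification of structures with the weaker property.

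## Appendix A

**Lemma A.1.** *Suppose that Lemma 4.3 holds for structures with at most $n$ agents. Consider a structure in $\mathbb R^m$ of $n\ge2$ pairwise fully linked agents, with spaces of dimension $d$. Let $\Sigma$ be a matrix with off-diagonal entries $\sigma_{jk}$ and arbitrary diagonal entries $\delta_j\in(-1,1)$. Then*
$$\operatorname{sign}\det\Sigma=(-1)^{\,n-1+m-d}.$$

**Proof.** Changing the bases multiplies matching rows and columns of $\Sigma$ by signs, so we may choose the bases freely. If $n=2$, then $A_1=A_2$, so $m=d$, and $\det\Sigma=\delta_1\delta_2-1<0$.

Let $n\ge3$. The structure is trim, and by Lemma 4.3 it has twins $j,k$. Use the notation of Lemma 3.1. Since $\lambda(jk)\ge d$, we have $L=0$. Fix forms $q_h$ for $h\in R$, and let $q_R$ be the form that they induce on $B$ by minimization as in (1.3). Choose $D$ to be $q_R$-orthogonal to $P$, and choose $q_R$-orthonormal bases of $P$ and $D$. These give bases of $B$, $A_j$ and $A_k$. Put $e=\dim D$ and $\epsilon=(-1)^e$.

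Removing $k$ with $F_k=D_k$ gives the merged structure, of ambient dimension $m-e$, and carries the basis of $A_j$ to that of $B$. All its values $\kappa$ between agents equal $d$. By Lemma 2.3(a), its agents are pairwise fully linked, with the inherited signs. Removing $j$ with $F_j=D_j$ gives the same structure and the same basis of $B$. Hence $\sigma_{jh}=\sigma_{kh}$ for all $h\in R$.

To find $\sigma_{jk}$, choose $q_j,q_k$ so that the bases of $A_j,A_k$ are orthonormal. On $A_j+A_k$, problem (1.3) then separates into one problem for each basis vector of $B$. A basis vector $p$ of $P$ gives $g(p,p)=\frac13$, and a basis vector $s$ of $D$ gives $g(s_j,s_k)=-\frac13$. The other entries of $g$ on $A_j\times A_k$ vanish. So $\sigma_{jk}=\epsilon$.

In $\Sigma$, subtract row $j$ from row $k$, and column $j$ from column $k$. The new $(k,k)$ entry is $c=\delta_j+\delta_k-2\epsilon$, which has sign $-\epsilon$. The only other entries of row or column $k$ that can be non-zero are those in position $j$, which equal $\epsilon-\delta_j$. Pivoting on $c$ gives $\det\Sigma=c\det\Sigma'$, where $\Sigma'$ has the signs of the merged structure off the diagonal, and the merged agent's diagonal entry is
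$$\delta_j-\frac{(\epsilon-\delta_j)^2}{c}=\frac{\delta_j\delta_k-1}{c}.$$
This entry lies in $(-1,1)$, because
$$|c|-(1-\delta_j\delta_k)=(1-\epsilon\delta_j)(1-\epsilon\delta_k)>0 .$$
By induction,
$$\operatorname{sign}\det\Sigma=-\epsilon\,(-1)^{\,n-2+(m-e)-d}=(-1)^{\,n-1+m-d}.\qquad\square$$
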